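# Posterior Sampling Beyond the Training Length: Upper and Lower Regret Bounds for Exchangeable Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling via autoregressive generation (PS-AR) turns a pretrained sequence model into a bandit algorithm. Its known regret bound depends on the model's loss over the whole decision horizon $T$, although historical sequences may have a much shorter length $n$. We study what the length-$n$ loss guarantees when the model is infinitely exchangeable and feedback takes $d$ values. For $d\ge3$ and horizons exceeding an explicit polynomial in $n$ and the number of actions, zero excess loss gives worst-case per-user regret of exact order $\min\{1,(d\log T)/n\}$. Thus the guarantee lasts for horizons exponential in $n/d$, and then expires. For excess loss $\varepsilon$, put $\Lambda=\min\{n,\log(1/\varepsilon)\}$. In the same range, the worst-case regret has order $d\log T/\sqrt{n\Lambda}$ when $\Lambda$ exceeds a large multiple of $d\log T$, and is constant when $\Lambda$ is below a small multiple. The lower bounds use rare feedback to make the algorithm abandon the best action. They also show that offline validation of a model can require $T^{\Omega(d)}$ historical sequences.

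## 1 Introduction

An agent that learns from historical data often has to act for longer than any record it has seen. Its late decisions then rest on predictions that training never examined. This paper asks how long accuracy on short records can keep those decisions good.

**Problem setting.** We work in the news recommendation setting of Zhang, Cai, Namkoong and Russo [1]. A platform shows one of $K$ new articles to each of $T$ users. Their algorithm, PS-AR, fills in the missing responses with a sequence model $p_\theta$ and picks the article whose completed record looks best. Writing $p^*$ for the true law and $\ell_T$ for expected log loss on sequences of length $T$, they bound its per-user regret by

$$
\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac K2\{\ell_T(p_\theta)-\ell_T(p^*)\}}. \tag{1}
$$

Their historical articles have only $n\le T$ responses each, so held-out data measure $\ell_n$. They leave open what historical data suffice. We determine how far (1) can be strengthened by replacing $\ell_T$ with $\ell_n$.

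Some structure is necessary, since $\ell_n$ does not constrain a general model after position $n$. We assume that $p_\theta$ is infinitely exchangeable, which is the condition given in [1, Appendix K] for a valid posterior predictive. We also assume that feedback takes $d<\infty$ values.

**An Upper Bound from Short Sequences.** Suppose the model has zero excess loss at length $n$. We bound the regret by a term of order $\sqrt{(K+d)\log T/T}$ plus a penalty of order $(d\log T)/n$. The penalty does not depend on $K$. It can be small even when the excess loss at length $T$ diverges, so that (1) says nothing. The bound extends to positive excess loss below $T^{-Cd}$.

**Matching Lower Bounds.** For $d\ge3$ and long horizons, our penalty is optimal in its dependence on $d$, $n$, $T$ and the excess loss. The accuracy requirement is also necessary: an excess loss of $T^{-cd}$ permits constant regret. In our examples, each additional kind of rare feedback hides the model's error by another power of $T$.

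## 2 Problem formulation

**Online Decision-Making.** There are $K\ge2$ articles and $T\ge2$ users. Outcomes lie in a set $\mathcal Y$ of size $d\ge2$, and rewards are given by a known function $R:\mathcal Y\to[0,1]$. Independently for each article $a$, nature draws features $Z^{(a)}\sim P_Z$ and a row of outcomes $Y^{(a)}_{1:T}\sim p^*(\cdot\mid Z^{(a)})$. As in [1], $p^*(\cdot\mid z)$ is any exchangeable law on $\mathcal Y^T$.

In round $t$ the policy selects $A_t$ and observes an outcome $Y_t$. By exchangeability, we may let the $j$th selection of $a$ reveal $Y^{(a)}_j$ [1, Appendix E.3]. The per-user regret is

$$
\Delta(\pi;p^*)=\mathbb E\Big[\max_a\mu^{(a)}-\frac1T\sum_{t=1}^TR(Y_t)\Big],
\qquad \mu^{(a)}=\frac1T\sum_{j=1}^TR(Y_j^{(a)}).
$$

**The Pretrained Model.** By de Finetti's theorem, an infinitely exchangeable model is a mixture

$$
p_\theta(y_{1:j}\mid z)=\int\prod_{i=1}^jq(y_i)\,\Pi_z(dq), \tag{2}
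$$

where $\Pi_z$ is a prior over distributions on $\mathcal Y$. We place no restriction on $\Pi_z$. For $1\le n\le T$, let $\ell_n(p)=-\mathbb E\log p(Y_{1:n}\mid Z)$, with the expectation taken under the true law. The excess loss $\ell_n(p_\theta)-\ell_n(p^*)$ is the KL divergence from the true length-$n$ law to the model's, averaged over $Z$.

**The Algorithm.** In each round, PS-AR takes each article's observed outcomes and extends them to a *completed row* of length $T$ by sampling from $p_\theta$. It computes the row's average reward $\hat\mu_t^{(a)}$ and selects a maximizer. Under (2), this extension amounts to drawing $q$ from the posterior and then drawing i.i.d. outcomes from $q$. After a prefix of model probability zero, any fixed extension rule may be used.

**Worst-Case Regret.** Fix $K,d,n,T$. For $\varepsilon\in[0,1)$, define

$$
W(\varepsilon)=\sup\big\{\Delta(\pi_{\text{PS-AR}}(p_\theta);p^*):\ \ell_n(p_\theta)-\ell_n(p^*)\le\varepsilon\big\}.
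$$

The supremum ranges over $P_Z$, $R$, exchangeable $p^*$ and models (2). It is the best guarantee that length-$n$ loss can provide. Logarithms are natural, and throughout we write

$$
D=d\log T,\qquad \Lambda=\min\{n,\log(1/\varepsilon)\}.
$$

In particular, $\Lambda=n$ when $\varepsilon=0$.

## 3 Regret Beyond the Training Length

Theorem 1 bounds regret using only the loss at the training length. It is proved in Appendix A.

**Theorem 1.** *There is a universal constant $C\ge1$ such that, whenever $\Lambda\ge CD$,*

$$
W(\varepsilon)\le
\underbrace{C\sqrt{\frac{(K+d)\log T}{T}}}_{\text{Cost of learning online}}
+\underbrace{C\,\frac{d\log T}{\sqrt{n\Lambda}}}_{\text{Cost of short training sequences}}.
$$

For the lower bounds, fix $\zeta\in(0,1)$. We call the horizon *long* if

$$
T\ge T_0(\zeta)\qquad\text{and}\qquad Kn^2\min\{d,n\}^2\le T^{1-\zeta}, \tag{3}
$$

where $T_0(\zeta)$ is a sufficiently large constant. For fixed $K$ and $d$, this only asks that $T$ exceed a power of $n$ slightly above two.

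**Theorem 2.** *There is $c=c(\zeta)>0$ such that the following hold under (3).*

*(a) If $d\ge3$ and $\Lambda\ge D$, then $W(\varepsilon)\ge cD/\sqrt{n\Lambda}$.*

*(b) If $d\ge3$ and $n\le D$, then $W(0)\ge c$.*

*(c) If $d\ge2$ and $\Lambda\le\zeta D/6$, then $W(\varepsilon)\ge c$.*

*The examples have binary rewards and an infinitely exchangeable $p^*$. For $d\ge3$ they use no article features.*

Together, the theorems determine the worst-case rate. Appendix B proves Theorem 2 and both corollaries below.

**Corollary 1.** *Let $d\ge3$ and assume (3). Up to factors depending only on $\zeta$,*

$$
W(0)\asymp\min\Big\{1,\frac{d\log T}{n}\Big\},
\qquad
W(\varepsilon)\asymp
\begin{cases}
\dfrac{d\log T}{\sqrt{n\Lambda}}&\text{if }\Lambda\ge CD,\\[2mm]
1&\text{if }\Lambda\le\zeta D/6.
\end{cases}
$$

### 3.1 Interpreting the Bounds

**Decisions Outlast Predictions.** The following example separates Theorem 1 from (1).

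**Example 1** (Quadrature prior). *Let outcomes be Bernoulli with a uniformly distributed mean. Let the model's prior be the $n$-point Gaussian quadrature rule on $[0,1]$. The first $n$ moments agree, so the excess loss at length $n$ is zero. Fix $K$, set $T=n^4$, and let $n\to\infty$.*

*The row average lies within $T^{-1/3}$ of a quadrature node with probability tending to one under the model, and to zero under the truth. Hence the bound (1) diverges. Theorem 1 gives regret $O(\log n/n)$.*

**The Dependence on Loss Is Abrupt.** Suppose $d\ge3$, (3) holds, and $n$ is much larger than $D$. Reducing the excess loss to $T^{-\zeta d/6}$ leaves the worst-case regret constant. At $T^{-Cd}$ it has fallen to order $\sqrt{D/n}$. It then declines slowly to order $D/n$.

**The Role of Rare Feedback.** In the examples for $d\ge3$, a user clicks, ignores the article, or raises one of several rare flags. The best article eventually receives every flag. Given all the flags, the model's prior has a gap around that article's true click rate. The posterior settles on the low side of the gap, and PS-AR turns to a worse article. A short sequence almost never contains all the flags, which allows this defect to be hidden from $\ell_n$ entirely.

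### 3.2 Implications for Offline Validation

Replacing log loss by another validation statistic cannot remove the difficulty.

**Corollary 2.** *Let $d\ge3$ and assume (3). There are infinitely exchangeable $p_\theta$ and $p^*$ such that $\pi_{\text{PS-AR}}(p_\theta)$ has regret at most $\sqrt{K\log K/(2T)}$ when the truth is $p_\theta$, and at least $c$ when the truth is $p^*$. Any test between these two truths from $H$ independent sequences of length $n$ has error probabilities summing to at least*

$$
1-\sqrt{HT^{-\zeta d/6}/2}.
$$

*If $n\le d\log T$, the pair can be chosen so that the errors sum to one for every $H$.*

## A Theoretical Results: The Upper Bound

The proof chooses an intermediate length $m$ of order $\min\{T,n\Lambda/D\}$. Lemma 1 shows that the model is almost exact up to length $2m$, which ensures proper early exploration. Lemma 2 shows that after $m$ observations the posterior stays close to the empirical mean reward.

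For a law $P$ on sequences, $P_j$ denotes the law of the first $j$ outcomes. For a nonnegative vector $k$, let $|k|=\sum_i k_i$. Let $\mathrm{Bin}(i;j,x)$ be the binomial probability of $i$ successes in $j$ trials with success probability $x$.

### A.1 Extending the length at which the model is accurate

**Lemma 1.** *Let $P,Q$ be exchangeable laws on $\mathcal Y^T$, with $T\ge9$. For $1\le M\le T/2$,*

$$
\mathrm{TV}(P_M,Q_M)\le T^{2d}\,\xi^{\alpha},
\quad\text{where}\quad
\xi=\mathrm{TV}(P_n,Q_n)+e^{-n},\quad \alpha=\min\Big\{1,\frac n{32M}\Big\}.
$$

*Proof.* The Laguerre polynomials $L_k(v)=\sum_{j=0}^k\binom kj(-v)^j/j!$ are orthonormal for $e^{-v}dv$ on $[0,\infty)$. They satisfy $|L_k(v)|\le e^{v/2}$ there [16, (5.1.1) and (7.21.3)]. For vectors $k,v$ with $d$ coordinates, put $L_k(v)=\prod_iL_{k_i}(v_i)$.

Keep each of the $T$ outcomes independently with probability $x$. Let $P^x,Q^x$ be the laws of the count vector of the kept outcomes. Given that $j$ outcomes are kept, their counts are distributed as those of the first $j$ outcomes.

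Let $S$ be the count vector of the whole row, and define $\varphi(v)=\mathbb E_PL_S(v)-\mathbb E_QL_S(v)$. A binomial variable $X$ with parameters $(l,x)$ has $\mathbb E\binom Xj=\binom ljx^j$, so $\mathbb EL_X(v)=L_l(xv)$. Applying this in each coordinate gives

$$
\varphi(xv)=\sum_k\big(P^x(k)-Q^x(k)\big)L_k(v). \tag{4}
$$

Take $x_0=n/(8T)$. The probability of keeping more than $n$ outcomes is at most $(n/8)^n/n!\le e^{-n}$. Hence $\mathrm{TV}(P^{x_0},Q^{x_0})\le\xi$. The definition of $\varphi$ and (4) give, respectively,

$$
|\varphi(v)|\le2e^{|v|/2}\qquad\text{and}\qquad|\varphi(v)|\le2\xi e^{|v|/(2x_0)}.
$$

Now take $x_1=M/T\le1/2$, and note that $\alpha x_1/x_0\le1/4$. The geometric mean of the two bounds, with weights $1-\alpha$ and $\alpha$, gives $|\varphi(x_1v)|\le2\xi^\alpha e^{3|v|/8}$. By (4) and orthonormality,

$$
|P^{x_1}(k)-Q^{x_1}(k)|
=\Big|\int_{[0,\infty)^d}\varphi(x_1v)L_k(v)e^{-|v|}\,dv\Big|
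\le2\cdot8^d\xi^\alpha.
$$

Exactly $M$ outcomes are kept with probability at least $1/(T+1)$, since $M$ is a mode of the number kept. There are at most $(T+1)^{d-1}$ count vectors with $|k|=M$. Finally, the total variation distance between exchangeable laws equals that between their count vectors. Therefore

$$
\mathrm{TV}(P_M,Q_M)\le(8(T+1))^d\xi^\alpha\le T^{2d}\xi^\alpha.\qquad\square
$$

### A.2 Controlling the posterior at all later lengths

Write $\bar R_j=j^{-1}\sum_{i\le j}R(Y_i)$ and $R(q)=\sum_yq(y)R(y)$.

**Lemma 2.** *Let $P$ be exchangeable on $\mathcal Y^T$, and let $Q$ be a mixture of i.i.d. laws with prior $\Pi$. Suppose $d\le m\le T/4$ and $\mathrm{TV}(P_{2m},Q_{2m})\le e^{-8D}$. With $P$-probability at least $1-T^{-4}$, simultaneously for all $m\le j<T$, the posterior is well defined and*

$$
\Pi\Big(|R(q)-\bar R_j|>\sqrt{5D/m}\ \Big|\ Y_{1:j}\Big)\le T^{-4}.
$$

*Proof.* For a count vector $o$, let $P[o]$ be the probability that the first $|o|$ outcomes have counts $o$. Define $Q[o]$ likewise. There are at most $T^d=e^D$ count vectors with $|o|<T$. Thus, except with probability $e^{-2D}\le T^{-4}$, every prefix of length less than $T$ has counts satisfying $P[o]\ge e^{-3D}$.

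Fix such a prefix, of length $j\ge m$. Put $\hat q=o/j$, $x=m/j$ and $k_i=\lceil xo_i\rceil$. Then $k_i\le o_i$ and $|k|\le m+d\le2m$. Rounding upward ensures that $k$ contains every observed symbol, however rare.

*Step 1: the model gives $k$ enough probability.* By exchangeability,

$$
P[k]\ge P[o]\,\frac{\prod_i\binom{o_i}{k_i}}{\binom j{|k|}}
=P[o]\,\frac{\prod_i\mathrm{Bin}(k_i;o_i,x)}{\mathrm{Bin}(|k|;j,x)}.
$$

Each factor in the last numerator is at least $T^{-3}$. This is immediate if $x=1$. Otherwise the mode $\lfloor(o_i+1)x\rfloor$ is $k_i$ or $k_i-1$, and it has probability at least $1/T$. In the second case, moving to $k_i$ multiplies this probability by

$$
\frac{(o_i-k_i+1)x}{k_i(1-x)}\ge T^{-2}.
$$

Hence $P[k]\ge e^{-6D}$, and $Q[k]\ge e^{-6D}-e^{-8D}\ge e^{-7D}$.

*Step 2: the prior has enough mass near $\hat q$.* In this step, products range over the observed symbols. The multinomial probability of $k$ under $\hat q$ is at most one. Dividing $Q[k]$ by it gives

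$$
\int\prod_i(q_i/\hat q_i)^{k_i}\,\Pi(dq)\ge e^{-7D}.
$$

Since $m\hat q_i\le k_i\le m\hat q_i+1$ and $\hat q_i\ge1/T$, we have $q_i^{m\hat q_i}\ge q_i^{k_i}$ and $\hat q_i^{m\hat q_i}\le T\hat q_i^{k_i}$. Consequently,

$$
\int e^{-m\mathrm{KL}(\hat q\|q)}\,\Pi(dq)=\int\prod_i(q_i/\hat q_i)^{m\hat q_i}\,\Pi(dq)\ge e^{-8D}.
$$

*Step 3: pass from $m$ to $j$.* Jensen's inequality for the power $j/m$ gives

$$
\int e^{-j\mathrm{KL}(\hat q\|q)}\,\Pi(dq)\ge e^{-8Dj/m}.
$$

The posterior is proportional to $e^{-j\mathrm{KL}(\hat q\|q)}\Pi(dq)$. Its mass on $\{\mathrm{KL}(\hat q\|q)>10D/m\}$ is therefore at most $e^{-2Dj/m}\le T^{-4}$. Outside that set, Pinsker's inequality gives $|R(q)-\bar R_j|\le\sqrt{5D/m}$. $\square$

### A.3 Proof of Theorem 1

*Proof.* We may assume $K+d\le T/16$, since otherwise the bound exceeds one for large $C$. Suppose $\Lambda\ge3072D$, and set

$$
m=\Big\lfloor\min\Big\{\frac T4,\frac{n\Lambda}{3072D}\Big\}\Big\rfloor,
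\qquad\delta=\sqrt{5D/m},\qquad\beta=3\log T.
$$

Then $m\ge d$ and $\sqrt{\beta/m}\le\delta$.

Let $\tau(z)$ be the total variation distance between the length-$2m$ laws of $p^*(\cdot\mid z)$ and $p_\theta(\cdot\mid z)$. Let $\xi(z)$ be the corresponding quantity in Lemma 1. By Pinsker's and Jensen's inequalities,

$$
\mathbb E\,\xi(Z)\le\sqrt{\varepsilon/2}+e^{-n}\le e^{-\Lambda/4}.
$$

For $M=2m$, our choice of $m$ gives $\alpha\Lambda/4\ge12D$. Lemma 1 and the concavity of $\xi\mapsto\xi^\alpha$ now yield

$$
\mathbb E\,\tau(Z)\le e^{-10D}. \tag{5}
$$

*Step 1: the first $m$ entries are sampled correctly.* Let $V^{(a)}$ be the average reward in the first $m$ entries of the true row. Let $V_t^{(a)}$ be the same average in the completed row of round $t$.

Consider a hybrid environment. In each row, the first $m$ entries are drawn from $p_\theta$. The rest are drawn from the conditional law under $p^*$, defined arbitrarily on null prefixes. By (5), the true and hybrid tables are within $Ke^{-10D}$ in total variation.

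In the hybrid environment, rows are conditionally independent given the history. If an article has fewer than $m$ observations, PS-AR draws the rest of its first $m$ entries from their exact conditional law. Otherwise $V_t^{(a)}=V^{(a)}$. Hence the vectors $(V_t^{(a)})_a$ and $(V^{(a)})_a$ have the same law there. Returning to the true environment,

$$
\mathbb E\Big[\max_aV^{(a)}-\max_aV_t^{(a)}\Big]\le2Ke^{-10D}. \tag{6}
$$

*Step 2: a high-probability event.* Call a row *regular* if $|\bar R_j-\bar R_T|\le\sqrt{\beta/j}$ for all $1\le j\le T$. Under any exchangeable law, Hoeffding's inequality for sampling without replacement [17] gives

$$
\mathbb P(|\bar R_j-\bar R_T|>u)\le2e^{-2ju^2}.
$$

So a row is irregular with probability at most $2T^{-5}$.

Let $N_t^{(a)}$ be the number of selections of $a$ before round $t$. Let $G$ be the event that:

- (i) every true row is regular;
- (ii) whenever $N_t^{(a)}<m$, the completed row is regular;
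- (iii) whenever $N_t^{(a)}=j\ge m$, we have $|\hat\mu_t^{(a)}-\bar R_j^{(a)}|\le2\delta$.

Condition (i) fails with probability at most $2KT^{-5}$.

For (ii), let $g_j(Z,Y_{1:j})$ be the probability that the model's completion of $Y_{1:j}$ is irregular. For fixed $t$, $a$ and $j<m$, the probability that $N_t^{(a)}=j$ and the completion is irregular is at most $\mathbb Eg_j$. Under the model, $g_j$ has mean at most $2T^{-5}$. By (5), its true mean is at most $2T^{-5}+e^{-10D}$. Summing over $t,a,j$ gives at most $3T^{-2}$.

For (iii), Markov's inequality and (5) give $\mathbb P(\tau(Z)>e^{-8D})\le T^{-4}$. Thus the conclusion of Lemma 2 holds for all rows except with probability $2KT^{-4}$. When it holds, each relevant posterior draw has $|R(q)-\bar R_j|\le\delta$ except with probability $T^{-4}$. The sum of the generated rewards is within $\sqrt{\beta T}\le\delta T$ of $(T-j)R(q)$ except with probability $2T^{-6}$. These two facts imply the inequality in (iii).

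A union bound gives $\mathbb P(G^c)\le10T^{-2}$.

*Step 3: summing the regret.* On $G$, for all $t$ and $a$,

$$
V_t^{(a)}\le\hat\mu_t^{(a)}+4\delta,
\qquad
\hat\mu_t^{(a)}\le\mu^{(a)}+2\sqrt{\frac\beta{\max\{N_t^{(a)},1\}}}+3\delta. \tag{7}
$$

There are two cases.

- If $N_t^{(a)}<m$, both inequalities follow from regularity of the true and completed rows, which share their observed prefix. The second is trivial when that prefix is empty.
- If $N_t^{(a)}\ge m$, then $|\hat\mu_t^{(a)}-\mu^{(a)}|\le3\delta$ and $|V_t^{(a)}-\mu^{(a)}|\le\delta$.

Since $A_t$ maximizes $\hat\mu_t^{(a)}$, (7) implies

$$
\max_aV_t^{(a)}\le\mu^{(A_t)}+2\sqrt{\frac\beta{\max\{N_t^{(A_t)},1\}}}+7\delta.
$$

By Cauchy–Schwarz, $\sum_t\max\{N_t^{(A_t)},1\}^{-1/2}\le3\sqrt{KT}$. Regularity also gives $\max_a\mu^{(a)}\le\max_aV^{(a)}+\delta$ and

$$
\sum_t\big(\mu^{(A_t)}-R(Y_t)\big)\le\sum_a\sqrt{\beta N_{T+1}^{(a)}}\le\sqrt{\beta KT}.
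$$

Combining these bounds, on $G$,

$$
\max_a\mu^{(a)}-\frac1T\sum_tR(Y_t)
\le\frac1T\sum_t\Big(\max_aV^{(a)}-\max_aV_t^{(a)}\Big)+7\sqrt{\frac{\beta K}T}+8\delta.
$$

Off $G$, the same inequality holds after adding $2$ to the right side. Taking expectations and using (6),

$$
\Delta\le2Ke^{-10D}+20T^{-2}+7\sqrt{\beta K/T}+8\delta.
$$

The theorem follows because $\delta^2\le10\max\{4D/T,\ 3072D^2/(n\Lambda)\}$. $\square$

## B Theoretical Results: The Lower Bounds

We assume (3) throughout. The notation $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, at a rate depending only on $\zeta$. For a signed measure $\sigma=\sigma_+-\sigma_-$, write $\|\sigma\|$ for the total mass of $\sigma_++\sigma_-$. A point mass at $x$ is written $\delta_x$.

We use two elementary bounds. First, suppose $p^*$ is a mixture of i.i.d. laws, and let $\nu^{(a)}$ be the latent mean reward of article $a$. Jensen's inequality gives

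$$
\Delta(\pi;p^*)\ge\mathbb E\Big[\frac1T\sum_t\big(\max_a\nu^{(a)}-\nu^{(A_t)}\big)\Big]. \tag{8}
$$

The integrand is nonnegative, so we may restrict the expectation to any event.

Second, if $Q_n(y)\ge T^{-n-1}$ on the support of $P_n$, then

$$
\mathrm{KL}(P_n\|Q_n)\le3n\log T\cdot\mathrm{TV}(P_n,Q_n). \tag{9}
$$

To see this, discard the terms with $P_n(y)\le Q_n(y)$. For the others, use $p\log(p/q)\le(p-q)(1+\log(1/q))$, valid for $0<q<p\le1$.

### B.1 Signed measures that match moments

**Lemma 3.** *Let $0<\eta\le1/2$, let $0<h\le b/2$, and let $J\ge1$ be an integer.*

*(a) There is a signed measure $w$ on $[0,1]$ with $\|w\|\le2n^2\eta$ and $\int f\,dw=f(\eta)-f(0)$ for all polynomials $f$ of degree at most $n$.*

*(b) The same identity holds for a signed measure $w'$ on $\{0\}\cup[1/2,1]$ with $\|w'\|\le4\eta\,6^n$.*

*(c) There is a signed measure $\gamma$ on $\{h\le|u|\le b\}$ with $\|\gamma\|\le e^{3Jh/b}$ and $\int f\,d\gamma=f(0)$ for all polynomials $f$ of degree at most $2J$.*

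*Proof.* By the Hahn–Banach and Riesz representation theorems, it suffices to bound each functional on polynomials satisfying $|f|\le1$ on the stated set. We use two classical inequalities [18]. If $g$ has degree at most $J$ and $|g|\le1$ on $[-1,1]$, then:

- $|g'|\le J^2$ on $[-1,1]$ (Markov);
- $|g(y)|\le(|y|+\sqrt{y^2-1})^J$ for real $|y|\ge1$ (Chebyshev).

For (a), rescaling Markov's inequality gives $|f'|\le2n^2$ on $[0,1]$.

For (b), the polynomial $g(x)=(f(x)-f(0))/x$ is bounded by $4$ on $[1/2,1]$. Hence $|g(\eta)|\le4(3+\sqrt8)^n\le4\cdot6^n$.

For (c), write the even part of $f$ as $g(u^2)$. Then $g$ has degree at most $J$ and is bounded by one on $[h^2,b^2]$. Hence

$$
|f(0)|=|g(0)|\le\Big(\frac{b+h}{b-h}\Big)^J\le e^{3Jh/b}.\qquad\square
$$

### B.2 The construction with rare feedback

Let $d\ge3$, and set

$$
s=\min\{d-2,n\},\qquad\eta=sT^{-1+\zeta/4},\qquad\rho=2n^2\eta.
$$

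Condition (3) gives $s\rho\le T^{-3\zeta/4}$. Let $B_u^N$ be the law of $N$ independent $\mathrm{Bernoulli}(1/2+u)$ variables. For a signed measure $\gamma$, define

$$
\mathcal E(\gamma)=\max_{0\le N\le n}\Big\|B_0^N-\int B_u^N\,\gamma(du)\Big\|_1.
$$

**Lemma 4.** *Let $\zeta/(288n)\le h\le1/4$. Let $\gamma$ be a signed measure on $\{h\le|u|\le1/4\}$ with $\int d\gamma=1$ and $\|\gamma\|\le T^{\zeta s/4}$. There is an instance with no features, binary rewards and infinitely exchangeable $p^*,p_\theta$ such that*

$$
\ell_n(p_\theta)-\ell_n(p^*)\le\tfrac12T^{-\zeta s/2}\,\mathcal E(\gamma)
\qquad\text{and}\qquad
\Delta(\pi_{\text{PS-AR}}(p_\theta);p^*)\ge10^{-5}h.
$$

*Proof.* *Step 1: the two priors.* The outcomes are $0$, $1$ and flags $*_1,\dots,*_s$. Any remaining symbols are unused. Outcome $1$, a click, has reward one. All other outcomes have reward zero.

For $u\in[-1/4,1/4]$ and $r\in[0,1]^s$, put $\bar r=s^{-1}\sum_ir_i$ and

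$$
q_{u,r}(*_i)=\frac{r_i}s,\qquad q_{u,r}(1)=(1-\bar r)(\tfrac12+u),\qquad q_{u,r}(0)=(1-\bar r)(\tfrac12-u).
$$

We define priors on $(u,r)$, using three special points:

$$
\mathsf{good}=(0,\eta\mathbf 1),\qquad\mathsf{decoy}=(-h/2,\eta\mathbf 1),\qquad\mathsf{safe}=(-h/8,\mathbf 0).
$$

Take $w$ from Lemma 3(a), and let

$$
\sigma=\delta_0\otimes\big[(\delta_0+w)^{\otimes s}-w^{\otimes s}\big]+\gamma\otimes w^{\otimes s}.
$$

Since $\int dw=0$, we have $\int d\sigma=1$. For large $T$, $\|\sigma\|\le(1+\rho)^s+\|\gamma\|\rho^s\le3$, so $\|\sigma_-\|\le1$.

Put $\kappa=1/(100K)$ and $\lambda=1-\kappa(2+\|\sigma_-\|)\ge1-3\kappa$. The true prior and the model's prior are the probability measures

$$
\begin{aligned}
\Pi^*&=\kappa(\delta_{\mathsf{good}}+\sigma_-+\delta_{\mathsf{decoy}})+\lambda\delta_{\mathsf{safe}},\\
\Pi&=\kappa(\sigma_++\delta_{\mathsf{decoy}})+\lambda\delta_{\mathsf{safe}}.
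\end{aligned}
$$

Every term in the expansion of $(\delta_0+w)^{\otimes s}-w^{\otimes s}$ has a factor $\delta_0$. This gives the key property:

$$
\text{$\Pi$-almost every point with all $r_i>0$ is $\mathsf{decoy}$ or has $|u|\ge h$.} \tag{10}
$$

*Step 2: the loss.* For a sequence $y$, let $\bar y$ be obtained by merging the symbols $0$ and $1$. Let $y'$ be the subsequence of zeros and ones, and let $N$ be its length. The likelihood factors as

$$
\prod_i q_{u,r}(y_i)=F_r(\bar y)\,B_u^N(y'), \tag{11}
$$

where $F_r$ is the i.i.d. law with marginal $(1-\bar r,r_1/s,\dots,r_s/s)$.

At length $n$, (11) has degree at most $n$ in each $r_i$. It therefore has the same integral under $\delta_{\mathsf{good}}$ as under $\delta_0\otimes(\delta_0+w)^{\otimes s}$. Since $\Pi^*-\Pi=\kappa(\delta_{\mathsf{good}}-\sigma)$, the true and model laws satisfy

$$
P_n(y)-Q_n(y)=\kappa\Big(\int F_r(\bar y)\,w^{\otimes s}(dr)\Big)\Big(B_0^N(y')-\int B_u^N(y')\,\gamma(du)\Big).
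$$

By Lemma 3(a), applied in each coordinate,

$$
\int F_r\,w^{\otimes s}(dr)=\int_{[0,\eta]^s}\partial_1\cdots\partial_sF_r\,dr.
$$

The marginal of $F_r$ is affine in $r$, and each of its partial derivatives has $\ell_1$ norm $2/s\le2$. Thus $\partial_1\cdots\partial_sF_r$ is a sum of at most $n^s$ tensor products, each of norm at most $2^s$. It follows that

$$
\|P_n-Q_n\|_1\le(2n\eta)^s\mathcal E(\gamma)\le\frac{\rho^s}{n}\mathcal E(\gamma).
$$

The decoy gives each used symbol probability at least $1/T$, and it has prior mass $\kappa\ge1/T$. So (9) applies. The excess loss is at most $3\rho^s\mathcal E(\gamma)\log T$, which is at most $\frac12T^{-\zeta s/2}\mathcal E(\gamma)$ for large $T$.

*Step 3: a set of outcome tables with constant probability.* With probability at least $K\kappa(1-3\kappa)^{K-1}\ge1/200$, exactly one article has parameter $\mathsf{good}$ and all the others have parameter $\mathsf{safe}$. Condition on such an assignment, and fix one safe article.

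Since $\eta\le h/20$ for large $T$, the good article's mean exceeds every other mean by at least $h/10$. Note also that $Th^2\ge(\zeta/288)^2T^\zeta$.

Consider the following events.

- (i) Every flag appears among the first $\lceil T/4\rceil$ entries of the good row.
- (ii) Every prefix of the good row of length at least $T/4$ has at least $T/8$ non-flag entries. The fraction of clicks among them is within $h/100$ of $1/2$.
- (iii) Every prefix $y$ of the good row satisfies $\int F_r(\bar y)\,d\Pi\le100F_{\eta\mathbf 1}(\bar y)$.
- (iv) Every partial sum of rewards in the fixed safe row is within $hT/100$ of its expectation.
- (v) After every prefix of that safe row, the model's posterior gives $\mathsf{safe}$ mass at least $1/2$.

Event (i) fails with probability at most $s\exp(-T^{\zeta/4}/4)=o(1)$. Events (ii) and (iv) fail with probability $o(1)$, by Hoeffding's inequality and a union bound.

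For the other two, recall Ville's inequality: a nonnegative supermartingale starting at $v$ ever exceeds $x$ with probability at most $v/x$. In (iii), the ratio of the integral to $F_{\eta\mathbf 1}(\bar y)$ is a nonnegative martingale starting at one. In (v), the posterior odds against $\mathsf{safe}$ form a nonnegative supermartingale starting at no more than $3\kappa/(1-3\kappa)$. So these events fail with probabilities at most $0.01$ and $0.02$.

All five events therefore hold with conditional probability at least $1/2$. Fix any table on which they hold. Only the algorithm's randomness remains.

*Step 4: the model underrates the good article.* Call a round *late* if it begins with $j\in[T/4,T/2]$ observations of the good article. In a late round, (i) and (10) confine that article's posterior to the decoy and to points with $|u|\ge h$.

Let $\hat x$ be the click fraction in (ii), and let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws. For $|u|\ge h$, Pinsker's inequality and the bound $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$ give

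$$
\mathrm{kl}(\hat x,\tfrac12+u)-\mathrm{kl}(\hat x,\tfrac12-\tfrac h2)
\ge2(0.99h)^2-\frac{(0.51h)^2}{15/64}\ge\frac{h^2}2.
$$

By (11), (ii) and (iii), the posterior odds against the decoy are at most $(100/\kappa)e^{-Th^2/16}=o(1)$.

The decoy's mean reward is at most $1/2-h/2$, and at least half of the completed row is generated. The observed part has average reward at most $1/2+h/100$. Hence, with probability $1-o(1)$, the good article's imputed mean is at most

$$
\tfrac12-\tfrac h4+\tfrac h{50}.
$$

By (iv) and (v), with probability at least $1/2-o(1)$, the fixed safe article's imputed mean is at least

$$
\tfrac12-\tfrac h8-\tfrac h{50}.
$$

The second value is larger. So in every late round, conditionally on the past, PS-AR selects a suboptimal article with probability at least $1/3$.

*Step 5: counting mistakes.* Let $X$ count suboptimal selections and let $I$ count late rounds. Step 4 gives $\mathbb EX\ge\mathbb EI/3$.

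If the good article is selected at most $T/2$ times, then $X\ge T/2$. Otherwise its count passes through every integer in $[T/4,T/2]$, so $I\ge T/4-1$. Thus $4\mathbb EX\ge\mathbb E[X+I]\ge T/4-1$, and $\mathbb EX\ge T/20$. By (8),

$$
\Delta\ge\frac1{200}\cdot\frac12\cdot\frac1{20}\cdot\frac h{10}\ge10^{-5}h.\qquad\square
$$

### B.3 Proof of Theorem 2

*Proof of (a).* Here $n\ge\Lambda\ge D\ge d$, so $s=d-2\ge d/3$. Take $\gamma$ from Lemma 3(c) with

$$
J=\lceil\Lambda\rceil\le n,\qquad b=\frac18\sqrt{\frac Jn},\qquad
h=\frac{b\,\zeta s\log T}{12J}=\frac{\zeta s\log T}{96\sqrt{nJ}}.
$$

Then $\zeta/(288n)\le h\le b/2$ and $\|\gamma\|\le T^{\zeta s/4}$. Since $J\le2\Lambda$, Lemma 4 gives regret at least $cD/\sqrt{n\Lambda}$. It remains to check the loss.

If $\Lambda=n$, then $\gamma$ reproduces the value at zero of every polynomial of degree at most $n$. Hence $\mathcal E(\gamma)=0$, and the excess loss is zero.

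Otherwise $\varepsilon=e^{-\Lambda}$. For a binary string $y$ of length $N\le n$, put $\chi_i=2y_i-1$. Then

$$
\frac{B_u^N(y)}{B_0^N(y)}=\prod_{i=1}^N(1+2u\chi_i)=\sum_{j=0}^N(2u)^je_j(\chi),
$$

where $e_j$ is the $j$th elementary symmetric polynomial. Under $B_0^N$, for $1\le j\le N$,

$$
\mathbb E|e_j(\chi)|\le\binom Nj^{1/2}\le(en/j)^{j/2}.
$$

Integration against $\gamma$ removes the terms with $1\le j\le2J$. Therefore

$$
\mathcal E(\gamma)\le\|\gamma\|\sum_{j>2J}\big(2b\sqrt{en/j}\big)^j\le\|\gamma\|\sum_{j>2J}e^{-j}\le\|\gamma\|e^{-2J}.
$$

By Lemma 4, the excess loss is at most $e^{-2J}\le\varepsilon$. $\square$

*Proof of (b).* Since $n\le D$, either possible value of $s$ satisfies $s\log T\ge n/3$. Use Lemma 3(c) with $J=n$, $b=1/8$ and $h=\zeta/288$. Then $\|\gamma\|\le e^{\zeta n/12}\le T^{\zeta s/4}$ and $\mathcal E(\gamma)=0$. Lemma 4 gives zero excess loss and constant regret. $\square$

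*Proof of (c) for $d\ge3$.* If $n\le D$, apply (b). Otherwise $s=d-2$ and $\Lambda<n$, so $\varepsilon\ge T^{-\zeta d/6}\ge T^{-\zeta s/2}$. Apply Lemma 4 with $h=1/4$ and $\gamma=\delta_{-1/4}$, for which $\mathcal E(\gamma)\le2$. $\square$

*Proof of (c) for $d=2$.* Let the reward be the click indicator, and parametrize an article by its probability $x$ of receiving no click. Put $\eta=T^{-1+\zeta/4}$.

A feature marks each article as *special* with probability $1/K$ and *ordinary* otherwise. Under both the truth and the model, ordinary articles have $x=1/16$. For special articles there are two cases.

- If $n\le(\log T)/3$, Lemma 3(b) gives $\|w'\|\le1$ for large $T$. Put $\sigma=\delta_0+w'$, and take $\Pi^*\propto\delta_\eta+\sigma_-+\delta_{1/2}$ and $\Pi\propto\sigma_++\delta_{1/2}$. The normalizing constants are equal and at most $3$. The first $n$ moments agree, so the excess loss is zero.
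- Otherwise $\Lambda<n$, so $\varepsilon\ge T^{-\zeta/3}$. Take $\Pi^*=\delta_\eta$ and $\Pi=(1-\eta)\delta_0+\eta\delta_{1/2}$. The length-$n$ laws are within $2n\eta$ in total variation, and $Q_n(y)\ge\eta2^{-n}$ for all $y$. By (9) and (3), the excess loss is at most $6n^2\eta\log T\le T^{-\zeta/3}$.

In both cases $\Pi$ is supported on $\{0\}\cup[1/2,1]$. With probability at least $1/(3e)$, exactly one article is special and it has $x=\eta$. Condition on this event.

With probability $1-o(1)$, the special article's first $\lfloor T/2\rfloor$ outcomes include a non-click. Its posterior after those outcomes is then supported on $[1/2,1]$. By Hoeffding's inequality and a union bound over rounds, the following also hold with probability $1-o(1)$:

- its imputed mean is below $0.8$ whenever it has exactly $\lfloor T/2\rfloor$ observations;
- a fixed ordinary article has imputed mean above $0.9$ in every round.

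The special article is then selected at most $T/2$ times. Every other selection costs $1/16-\eta$, so (8) gives constant regret. $\square$

### B.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Under (3),

$$
\frac{(K+d)\log T}T\le\frac{(1+d)\log T}{n^2}\le\frac{D^2}{n\Lambda}.
$$

So the second term in Theorem 1 dominates. The claims about $W(\varepsilon)$ follow from Theorems 1, 2(a) and 2(c), together with $W\le1$.

For $W(0)$, the lower bound comes from Theorem 2(a) when $n\ge D$ and from Theorem 2(b) otherwise. The upper bound comes from Theorem 1 when $n\ge CD$ and from $W\le1$ otherwise. $\square$

*Proof of Corollary 2.* Take the instance from Theorem 2(c) with $\varepsilon=T^{-\zeta d/6}$. When the truth is $p_\theta$, the regret bound follows from (1). The KL divergence between the laws of the two datasets is at most $H\varepsilon$, so Pinsker's inequality gives the testing bound. If $n\le D$, the instance from Theorem 2(b) makes these laws identical. $\square$

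## C Related Work

**Thompson Sampling with Imperfect Models.** PS-AR and the bound (1) are due to Zhang et al. [1]. Their framework is developed further in [2] and extended to contexts in [3]. These reductions use prediction loss over the decision horizon. Simchowitz et al. [4] bound sensitivity through the total variation distance between priors. Liu and Li [5] give bounds in terms of the prior mass of the true environment. Neither quantity is informative in Example 1, where the priors are mutually singular.

**Truncated Generation.** Wen et al. [6] use a finite block of imagined outcomes as a learning target. Valdettaro et al. [7] bound the cost of truncating generation under an exact posterior predictive. Here the training sequences are short, generation runs to length $T$, and the model can be wrong. Our use of the first $m$ entries as a target is related to their approach. The summation of confidence widths follows Russo and Van Roy [8].

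**Indistinguishability of Symmetric Distributions.** Bogdanov et al. [9] show that symmetric laws on bits with identical $n$-coordinate marginals remain close on nearly $n^2$ coordinates, in sufficiently long strings. Williamson [10] treats approximate agreement on bits. Lemma 1 is a $d$-symbol form of this phenomenon, and we claim no novelty for its binary case. Jana, Polyanskiy and Wu [11] use interpolation inequalities and Laguerre polynomials to study the inversion of binomial thinning. Closeness in total variation can fail at polynomial lengths, as Example 1 shows. Lemma 2 is what carries the regret guarantee to exponential horizons.

**Moment Matching and Posterior Instability.** Constructing priors by duality with polynomial inequalities is a standard lower-bound technique [12]. Tian, Kong and Valiant [13] identify the $1/n$ Wasserstein resolution of binomial mixtures. Berk [14] shows that misspecified posteriors concentrate on KL minimizers, which is why our decoy wins. Owhadi, Scovel and Sullivan [15] show that priors sharing finitely many moments can yield very different posteriors. Our construction quantifies such instability on a finite alphabet, on histories that the algorithm reaches with constant probability. We know of no earlier matching regret bounds in terms of loss at a shorter length.

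## D Discussion

For infinitely exchangeable models on $d$ symbols, exact prediction at length $n$ controls PS-AR over horizons exponential in $n/d$. At long horizons, obtaining vanishing worst-case regret from that loss requires accuracy $T^{-\Omega(d)}$. Recording more kinds of feedback therefore weakens what the loss can certify, even when the reward is still just a click.

**Limitations.** For binary outcomes we locate the threshold $\Lambda\asymp\log T$, but we do not show that the upper bound is sharp above it. For all $d$, the threshold is located only up to a constant factor. The lower bounds require (3), and our constants are large and unoptimized.

The lower bounds concern the worst model with a given loss. They do not show that gradient descent, or the bootstrap training procedure of [1], produces such a model. They also do not apply to algorithms that add their own exploration. Finally, Theorem 1 requires exact infinite exchangeability of the model. Extending it to approximately exchangeable networks remains open.
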